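# Request Collisions and the Minimum On-Demand AoI in Large Energy Harvesting IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-demand age of information (AoI) problem of Hatami, Leinonen, Chen, Pappas and Codreanu. An edge node answers requests about $K$ energy harvesting sensors and can refresh at most $M$ of them per slot. Requests and energy arrivals are independent Bernoulli processes, links are error-free, and battery levels are known. We show that the usual time-average relaxation can remain loose as $K\to\infty$ with $M$ fixed, because it ignores collisions between requests. We then give a convex relaxation that accounts for collisions, and a polynomial-time policy built from it. Both are within $cK^{-1/132}(1+\bar C^\star)$ of the optimal average cost $\bar C^\star$, where $c$ is an absolute constant. The guarantee holds for every budget, number of users and age cap, and for arbitrary heterogeneous batteries, harvesting rates and request probabilities. For one user, identical always-charged sensors, a fixed total request rate and age cap $K^2$, we obtain an explicit formula for the limiting optimum. When that rate equals $M$, the limiting cost of the relax-then-truncate policy is strictly larger than the optimum, and at least $\sqrt M/e$ times it.

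## I. Introduction

Users of a sensing network often need a measurement only at the moment they ask for it. On-demand AoI measures the staleness of the answers they receive. Hatami et al. [1] posed the problem of minimizing it when $K$ energy harvesting (EH) sensors share $M$ channels to a cache. The exact problem has exponentially many states. Their *relax-then-truncate* policy enforces the channel budget only on average and then discards surplus commands at random. For a fixed ratio $M/K$, they state an optimality gap of order $\Delta^{\max}\sqrt K/M$, where $\Delta^{\max}$ is the age cap.

Adding sensors, however, does not add channels. At most $M\Delta^{\max}$ sensors can be below the cap at any time, so with $M$ fixed a meaningful cap must also grow with $K$. We ask what the minimum on-demand AoI of a large network is when no scaling is imposed, and whether it can be attained efficiently.

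The obstacle is specific to on-demand service. Suppose there is one channel and, on average, one request per slot spread over many sensors. A time-average budget allows every request a fresh answer. In reality, a fraction $1/e$ of the requests must yield to another request in the same slot. They receive cached values whose age is typically of order $K$, and a later transmission cannot help them. Idle slots can be used to refresh the cache in advance, but doing so spends harvested energy. An exact large-system theory must capture this trade-off.

### A. Contributions

All results concern the model of [1], recalled in Section II.

- We introduce the *collision relaxation*, a convex program whose value is a lower bound on the cost of every policy (Proposition 1).
- We construct a polynomial-time policy, *relax-then-rank*, whose cost is within $cK^{-1/132}(1+\bar C^\star)$ of that bound on every instance (Theorem 2). No mixing, indexability, attractor or homogeneity assumption is needed.
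- We show that the time-average relaxation is accurate to $5(1+\bar C^\star)/\sqrt M$ on every instance (Theorem 1). Its error need not vanish when only $K$ grows.
- For identical always-charged sensors with sparse requests, we compute the limiting optimum and show that relax-then-truncate can miss it by an arbitrarily large factor (Theorem 3).

The exponent $1/132$ is not optimized and gives no useful number at practical network sizes. The content of Theorem 2 is that the new relaxation is asymptotically exact, uniformly over all instances.

### B. Related Work

Request-driven freshness was introduced in [2], [3]. Relaxation followed by truncation appears in [4] and [1], and was extended to partial battery knowledge in [5]. The arguments of [1], [5] charge a truncation only to the slot in which it occurs, and we do not use them. Our negative example lies outside their regime of fixed $M/K$ and $\Delta^{\max}$. A Whittle index for query AoI is given in [6], push and pull cache updating are compared in [7], and fluid limits for AoI without requests are derived in [8].

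The problem is a restless bandit [9]. Asymptotic optimality for such problems was proved under a global attractor condition in [10], and under weaker conditions in [11], [12]. The closest general result is [13], which gives an $O(1/\sqrt K)$ gap for fully heterogeneous arms. It assumes a budget proportional to $K$, uniformly bounded costs and a mixing condition. All of these results compare a policy with the time-average relaxation. Theorem 3 shows that no such comparison can give our guarantee.

We borrow several ideas. The collision constraints are a Poisson form of Border's conditions for reduced-form auctions [14], and implementing such conditions by random priority orders follows [15]. Related constraints occur in queueing mechanism design [16] and online stochastic matching [17]. Steering real arms by simulated ones is the idea of [11]. The additional difficulty here is that each sensor's priority depends on a state shaped by all its earlier contests. We control the resulting dependence without a mixing bound, and we control the cost of errors independently of $\Delta^{\max}$.

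## II. System Model and Problem Formulation

### A. Network Model

There are $K$ sensors, $N$ users and a budget $1\le M\le K$. In each slot, user $n$ requests sensor $k$ with probability $p_{k,n}$, and sensor $k$ harvests $e_k(t)\sim\mathrm{Bernoulli}(\lambda_k)$ units of energy. All these draws are independent. Let $r_k(t)$ be the number of requests for sensor $k$, and put
$$w_k=\mathbb E[r_k(t)],\qquad q_k=\Pr\{r_k(t)\ge1\}\le w_k .$$

The edge node observes $s_k(t)=(r_k(t),b_k(t),\Delta_k(t))$. Here $b_k(t)\in\{0,\dots,B_k\}$ is the battery level, with $B_k\ge1$, and $\Delta_k(t)\in\{1,\dots,\Delta^{\max}\}$ is the age of the cached value. It then commands at most $M$ sensors. Let $d_k(t)=1$ if sensor $k$ is commanded and $b_k(t)\ge1$, and $d_k(t)=0$ otherwise. The state evolves as
$$b_k(t+1)=\min\{b_k(t)+e_k(t)-d_k(t),B_k\},\qquad \Delta_k(t+1)=\min\{(1-d_k(t))\Delta_k(t)+1,\Delta^{\max}\}.\tag{1}$$

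We may treat $e_k(t)$ as known at the end of the slot. It is hidden only when the battery is full and unused. In that case it has no effect, and an independent draw can replace it.

### B. Problem Formulation

A policy may be randomized and history dependent. For any fixed initial state, the problem is
$$(\mathbf{P1})\qquad \bar C^\star=\min_\pi\bar C_\pi,\qquad \bar C_\pi=\limsup_{T\to\infty}\frac1{NKT}\sum_{t=1}^T\sum_{k=1}^K\mathbb E_\pi[r_k(t)\Delta_k(t+1)].$$

"Polynomial time" means polynomial in $K$, $N$, $\max_kB_k$, $\Delta^{\max}$ and the bit length of the probabilities. A random draw counts as one operation.

## III. Collision Relaxation and Lower Bound

### A. Time-Average Relaxation

Call a probability distribution $x_k(s,d)$ *balanced* if it gives no mass to $d=1$ with an empty battery and its marginal $y_k(s)=x_k(s,0)+x_k(s,1)$ satisfies
$$y_k(s')=\sum_{s,d}x_k(s,d)\Pr(s'\mid s,d).$$
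Such a distribution is stationary for the rule that updates with probability $\pi_k(s)=x_k(s,1)/y_k(s)$. Under it, $r$ is independent of $(b,\Delta)$. Write $\Delta'$ for the next age and define
$$u_k=\mathbb E_{x_k}[d],\qquad A_k=\mathbb E_{x_k}[\Delta],\qquad C_k=\mathbb E_{x_k}[r\Delta'],\qquad \bar C(x)=\frac1{NK}\sum_kC_k .$$
The relaxation used in [1] is
$$(\mathbf{P2})\qquad \bar C_{\rm R}=\min\Big\{\bar C(x):\ \text{each }x_k\text{ is balanced},\ \sum_ku_k\le M\Big\}.$$

**Lemma 1.** *Every balanced distribution satisfies the following, with the sensor index omitted:*

- *(a)* $u\le\lambda$;
- *(b)* $\min\{1/u,\Delta^{\max}\}\le2A$;
- *(c)* $\mathbb E[d\Delta]\le\min\{1,u\Delta^{\max}\}\le2uA$;
- *(d)* $\mathbb E[d\Delta^2]\le2A$;
- *(e)* $wA\le C+N$.

*Proof.* See Appendix A. ∎

### B. Collision Constraints

Define
$$G(z)=\Pr\{\mathrm{Poi}(z)<M\},\qquad \varphi(z)=\mathbb E\min\{M,\mathrm{Poi}(z)\}=\int_0^zG .$$
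The function $G$ is decreasing and 1-Lipschitz. Fix any nonincreasing $g$ with $G\le g\le\min\{1,G+1/K\}$, and put $\varphi_g(z)=\int_0^zg$. The natural choice is $g=G$. For computation we take a rational step function with polynomially many steps, which exists because $G(4K)\le1/K$.

Let $\mathcal R$ be the set of pairs $(k,s)$ such that $q_k<1$ and $s$ has $r\ge1$. Problem $(\mathbf{P3})$ is (P2) with the additional constraints
$$\sum_{(k,s)\in S}x_k(s,1)\ \le\ \varphi_g\Bigg(\sum_{(k,s)\in S}\frac{y_k(s)}{1-q_k}\Bigg)\qquad\text{for all }S\subseteq\mathcal R.\tag{2}$$
Denote its value by $\bar C_{\rm col}$. Constraint (2) says that no class of requests can be served on arrival more often than a corresponding Poisson stream. Updates made without a request are limited only by the average budget.

**Proposition 1.** *For every instance, $\bar C_{\rm R}\le\bar C_{\rm col}\le\bar C^\star$. For a step function $g$ as above, (P3) is equivalent to a linear program of polynomial size.*

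*Proof.* See Appendix B. ∎

## IV. Algorithm Design: Relax-then-Rank Approach

Let $x$ solve (P3), and set $H=\lfloor K^{1/132}\rfloor$. The edge node first idles until every battery with $\lambda_k>0$ is full, which does not affect the average cost. It then follows simulated copies of the sensors, called *shadows*. A sensor with $\lambda_k=0$ has $u_k=0$ and is never commanded.

### A. Shadow Truncation for Large Budgets

This procedure is used if $M>H^2$ or $H<3$. The shadows start independently from their stationary distributions. Shadow $k$ follows $\pi_k$ and (1), driven by the real requests and energy arrivals. The edge node commands the sensors whose shadows update, choosing $M$ of them uniformly if there are too many. The shadows ignore this truncation.

By monotonicity of (1), each real battery stays at least as full as its shadow's. Hence every command is executed.

### B. Time Structure for Small Budgets

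For the rest of this section, $H\ge3$ and $M\le H^2$. Call sensor $k$ *heavy* if $u_k>H^{-64}$ and *light* otherwise. Its time scale is
$$\tau_k=H^{64}\ \text{ if heavy},\qquad \tau_k=\min\{1/u_k,K^2\}\ \text{ if light}.$$
Then $\tau_k\ge H^{64}$ and $\sum_k1/\tau_k\le2M$. Let $P_k$ be the power of two in $[2\tau_k,4\tau_k)$, and set
$$\beta=H^{-2},\qquad \theta_k=H^4/\tau_k,\qquad R_k=\lceil3\beta\tau_k\rceil,\qquad D_k=HP_k,\qquad L_k=\lceil H^4\tau_k\rceil .$$
These satisfy $R_k\le D_k\le L_k$ and
$$\theta_k\le\theta:=H^{-60},\qquad\sum_k\theta_k\le Z:=2H^6.\tag{3}$$

Ordinary slots are called *rounds*. After every $H$ rounds comes one *reserved* slot, during which all shadows stand still.

Sensor $k$ owns one channel in every $P_k$-th reserved slot, that is, once every $D_k$ rounds. Such an assignment exists by the usual pinwheel argument [18], since $\sum_k1/P_k\le M$. Indeed, if sensors are assigned in increasing order of $P_k$, the free channel uses always form a nonempty union of residue classes modulo the current period.

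A heavy sensor has no shadow. It is commanded in all of its reserved slots and in no other slot.

### C. Shadows of Light Sensors

Call a light sensor *urgent* if $q_k\le\theta_k$. A shadow stores a nominal pair $(b,\Delta)$ and places *bids*. Each bid has a type and a target, and Section IV-D makes it *succeed* with probability exactly equal to its target. A successful bid is called a *completion*.

In each round, a shadow is in one of three modes.

1. **Running.** The shadow reads the real $r_k(t)$ and forms $s=(r_k(t),b,\Delta)$.
   - If the sensor is urgent and $r_k(t)\ge1$, the shadow places a bid of type $(k,s)$ with target $\pi_k(s)$. It sets $d=1$ exactly when the bid succeeds.
   - Otherwise it draws $d\sim\mathrm{Bernoulli}(\pi_k(s))$. If $d=1$, the update is *deferred*, and the shadow waits from the next round on.
   - In both cases, if $d=0$, the pair $(b,\Delta)$ moves by (1) with the real $e_k(t)$.
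2. **Waiting.** With probability $\theta_k$, the shadow places a bid of type $*$ with target $\beta$. It keeps waiting until a bid succeeds.
3. **Resting.** Every completion is followed by a rest. A completion is *protected* if at least $L_k$ rounds have passed since the previous protected one. The rest lasts $D_k$ rounds after a protected completion and $R_k$ rounds otherwise. The shadow then resumes running from $(b-1+e,1)$. Here $e$ is the real energy arrival in the slot where the update was transmitted, or in the round of completion if it was not transmitted.

Let $X_k(t)$ be the shadow's state before the requests of round $t$. It consists of the nominal pair, the mode, the remaining rest, and the time since the last protected completion, capped at $L_k$.

Let $\mathcal F_t$ be generated by the shadow states up to round $t$ and the requests and bidding outcomes of earlier rounds. Given $\mathcal F_t$, the shadows bid independently, and shadow $k$ bids with probability at most $\theta_k$.

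### D. Ranking Procedure

Each bid of type $j$ independently draws a rank in $[0,\infty]$ from a distribution $\nu_j$, specified in Lemma 3. The $M$ smallest finite ranks *win*. If there are fewer than $M$ finite ranks, all of them win.

For a bid with target $\pi$, let $W$ be its probability of winning given $\mathcal F_t$, its owner and its type. Success is decided with an independent coin:

- If $W\ge\pi$, a winning bid succeeds with probability $\pi/W$, and a losing bid fails.
- If $W<\pi$, a winning bid succeeds, and a losing bid succeeds with probability $(\pi-W)/(1-W)$.

Thus the bid succeeds with probability exactly $\pi$. A sensor is commanded in a round when its bid both wins and succeeds, so the budget is respected.

A completion whose bid lost is *missed*. This happens to a bid with probability $(\pi-W)^+$. If a protected completion is missed, the sensor is commanded in its next reserved slot, which comes before its rest ends. Other missed completions are discarded.

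**Lemma 2.** *For any rank distributions, $X_k$ is a Markov chain with respect to $(\mathcal F_t)$, and its transition law does not depend on those distributions. It has a stationary distribution under which*
$$\Pr\{\text{running, with state }s\text{ and decision }d\}=\alpha_kx_k(s,d),\qquad 0<\alpha_k\le\frac1{1+u_kR_k}.$$
*Every command to a light sensor finds a nonempty battery.*

*Proof.* See Appendix C. ∎

We start the shadows independently from these stationary distributions. Let $\kappa_j$ be the expected number of bids of type $j$ per round, and let $\pi_j$ be their target. Types with $\kappa_j=0$ are omitted.

**Lemma 3.** *There are distributions $\nu_j$, with piecewise constant densities on $[0,\infty)$ and possibly an atom at $\infty$, such that*
$$\int_{[0,\infty)}g\,d\nu_j\ge\pi_j-\theta\quad\text{for all }j,\qquad\sum_j\kappa_j\,\nu_j([0,z])\le z\quad\text{for all }z\ge0 .$$

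*Proof.* See Appendix D. ∎

## V. Asymptotic Optimality of the Relax-then-Rank Approach

We first treat shadow truncation, including the effect of a truncation on all later slots.

**Theorem 1.** *For every instance and every $x$ feasible for (P2), shadow truncation has average cost at most*
$$\bar C(x)+\frac5{\sqrt M}\big(1+\bar C(x)\big).$$
*In particular, $\bar C^\star-\bar C_{\rm R}\le5(1+\bar C_{\rm R})/\sqrt M$.*

For small budgets the shadows are dependent, since one wins at another's expense. The next lemma shows that misses remain rare however long the system runs.

**Lemma 4.** *In the construction of Sections IV-B to IV-D, there are $\mathcal F_t$-measurable variables $\eta_t$ such that every possible bid in round $t$ satisfies $(\pi-W)^+\le\eta_t$, and*
$$\mathbb E[\eta_t]\le\eta:=7H^{-14}\qquad\text{for all }t .$$

*Proofs.* See Appendices E and F. ∎

Let $\tilde\pi$ denote the policy of Section IV. The following is our main result.

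**Theorem 2.** *There is an absolute constant $c$ such that every instance of (P1) satisfies*
$$\bar C_{\rm col}\ \le\ \bar C^\star\ \le\ \bar C_{\tilde\pi}\ \le\ \bar C_{\rm col}+c\,K^{-1/132}\,(1+\bar C_{\rm col}).$$
*With the step function $g$, the policy can be constructed in polynomial time and run in polynomial time per slot.*

*Proof.* See Appendix G. ∎

Consequently, $\bar C_{\tilde\pi}/\bar C^\star\to1$ along every sequence of instances with $K\to\infty$ and $\bar C^\star$ bounded away from zero. All other parameters may vary arbitrarily along the sequence. The condition on $\bar C^\star$ holds if the average of the $p_{k,n}$ is bounded away from zero. It also holds in the sparse regime of Section VI.

**Corollary 1.** *For each fixed $\varepsilon>0$, a policy with cost at most $(1+\varepsilon)\bar C^\star+\varepsilon$ can be computed in polynomial time for every instance of (P1).*

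*Proof.* If $K\ge(c/\varepsilon)^{132}$, apply Theorem 2. Otherwise $K$ is bounded, so the joint decision process has polynomial size and can be solved by linear programming [19, Sec. 9.3]. ∎

## VI. The Exact Limit for Sparse Requests

We now solve (P3) asymptotically in a case that isolates the effect of collisions.

**Theorem 3.** *Fix $M\ge1$ and $\rho>0$. Let $N=1$, $\lambda_k=B_k=1$, $p_{k,1}=\rho/K$ and $\Delta^{\max}=K^2$. Then*
$$\lim_{K\to\infty}\bar C^\star=V(M,\rho):=\min_{0\le\xi\le\varphi(\rho)}\int_0^1\frac{\rho v-\min\{\varphi(\rho v),\xi\}}{M-\xi+\min\{\varphi(\rho v),\xi\}}\,dv\ >\ 0.\tag{4}$$
*If $\rho\le M$, then $\bar C_{\rm R}=\rho/K$, so the time-average relaxation is loose by a factor of order $K$. If $\rho=M$, the cost $\bar C_{\rm RT}$ of the relax-then-truncate policy of [1] satisfies*
$$\lim_{K\to\infty}\bar C_{\rm RT}=\frac{\delta}{1-\delta}\ \ge\ \max\Big\{\frac1{1-\delta},\frac{\sqrt M}e\Big\}\,V(M,M),\qquad\delta=\frac{e^{-M}M^M}{M!}.$$

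*Proof.* See Appendix H. ∎

In (4), $\xi$ is the rate of updates made on request, with older sensors served first. The remaining rate $M-\xi$ refreshes the oldest cache entries without a request.

For $M=\rho=1$, numerical evaluation of (4) gives about $0.15$. The time-average bound tends to $0$, while relax-then-truncate tends to $1/(e-1)\approx0.58$. Round robin, which ignores requests, tends to $1/2$.

## VII. Conclusion

For the model of [1], a single convex program determines the minimum on-demand AoI up to $o(1)(1+\bar C^\star)$ as $K\to\infty$, uniformly in all other parameters. A polynomial-time policy attains its value to the same accuracy. The ingredient missing from the time-average relaxation is a Poisson limit on how many requests can be served on arrival. The sharp rate of convergence remains open, as does a purely multiplicative guarantee when $\bar C^\star\to0$.

## Appendix

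We use the following fact twice. A Bernoulli variable with mean $p\le q<1$ is stochastically dominated by $\mathrm{Poi}(p/(1-q))$, because $-\ln(1-p)\le p/(1-q)$.

### A. Proof of Lemma 1

The current and next states have the same distribution. Taking expectations in $b'\le b+e-d$ gives (a).

For $j<\Delta^{\max}$, age $j$ requires an update $j$ slots earlier, so $\Pr\{\Delta=j\}\le u$. With $m=\min\{1/u,\Delta^{\max}\}$,
$$A\ge\sum_{j=1}^{\Delta^{\max}}(1-(j-1)u)^+\ge\int_0^m(1-uz)\,dz\ge\frac m2 ,$$
which is (b).

The inequality $\Delta'\le(1-d)\Delta+1$ gives $\mathbb E[d\Delta]\le1$, and clearly $\mathbb E[d\Delta]\le u\Delta^{\max}$. Together with (b), this proves (c).

Similarly, $\Delta'(\Delta'-1)\le(1-d)\Delta(\Delta+1)$ gives $\mathbb E[d\Delta(\Delta+1)]\le2A$, and hence (d).

Finally, $\Delta\le\Delta'+d\Delta$ gives $wA=\mathbb E[r\Delta]\le C+N\,\mathbb E[d\Delta]\le C+N$. ∎

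### B. Proof of Proposition 1

Fix a policy, and let $x$ be a limit point of the time-averaged distributions of $(s_k(t),d_k(t))$, $k=1,\dots,K$. Then $x$ is feasible for (P2) and $\bar C(x)\le\bar C_\pi$.

Fix $S\subseteq\mathcal R$ and condition on the history before the requests of slot $t$. The events $\{(k,s_k(t))\in S\}$ are then independent, with probabilities $\omega_k(t)\le q_k$. The number of updates in $S$ is at most $M$ and at most the number of these events that occur. By Poisson domination, its conditional mean is at most
$$\varphi\Big(\sum_{k:\,q_k<1}\frac{\omega_k(t)}{1-q_k}\Big).$$
Average over histories and time. Jensen's inequality and $\varphi\le\varphi_g$ give (2).

For a step function $g$, write $\varphi_g(z)=\min_i(a_iz+c_i)$. Then (2) is equivalent to
$$\sum_{(k,s)\in\mathcal R}\Big(x_k(s,1)-\frac{a_iy_k(s)}{1-q_k}\Big)^+\le c_i\qquad\text{for all }i .$$
One auxiliary variable per positive part makes these constraints linear. ∎

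### C. Proof of Lemma 2

Condition on $\mathcal F_t$ and on the shadow's own draws in round $t$, other than its rank and success coin. A bid then succeeds with exactly its target probability.

The energy arrival credited at the end of a rest comes from a slot selected without looking at that arrival, and no shadow has used it before. It is therefore a fresh Bernoulli draw. These two facts give the Markov property and the claim about the transition law.

Observed only in running rounds, the nominal pair follows the chain defined by $\pi_k$. Start it from its distribution under $x_k$, with any value of the protection counter. A Cesàro limit gives a stationary distribution for the pair and the counter together, with the required marginal. Now add the expected occupation of the intervening waiting and resting rounds, and normalize. The result is stationary for $X_k$. Each update causes at least $R_k$ such rounds, which gives the bound on $\alpha_k$.

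We show by induction that the real battery level is at least the nominal $b$ in running rounds. A decision $d=0$ preserves this by monotonicity of (1). A decision $d=1$ requires $b\ge1$, and the real level does not fall before the transmission. After the transmission it is at least $b-1+e$, with the same $e$ that the shadow uses. If there is no transmission, it remains at least $b\ge b-1+e$. ∎

### D. Proof of Lemma 3

For a type $j=(k,s)$, put $\tilde x_j=\alpha_kx_k(s,1)$ and $\tilde y_j=\alpha_ky_k(s)/(1-q_k)$. Put also $\tilde y_*=\kappa_*$ and $\tilde x_*=\beta\kappa_*$. Then $\tilde x_j$ is the completion rate of type $j$, and
$$\kappa_j\le\tilde y_j,\qquad \tilde x_j/\tilde y_j\ge\pi_j-\theta .$$
Writing $\tilde x(S)=\sum_{j\in S}\tilde x_j$, and similarly $\tilde y(S)$, we claim that
$$\tilde x(S)\le\varphi_g(\tilde y(S))\qquad\text{for every set }S\text{ of types}.\tag{5}$$

Suppose first that $*\notin S$. Retain the types of sensor $k$ with probability $\alpha_k$ and apply (2) to the retained set. Jensen's inequality then gives (5).

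Next we bound the total completion rate. If $\tau_k=1/u_k$, then $\alpha_k\le1/(1+3\beta)\le1-2\beta$. The other light sensors have total rate at most $1/K\le\beta$. Hence the total is at most $(1-\beta)M$.

Now let $*\in S$ and $z=\tilde y(S)$.

- If $G(z)<\beta$, then $\varphi_g(z)\ge M(1-G(z))>(1-\beta)M$, and (5) holds.
- Otherwise $g\ge\beta$ on $[0,z]$, so $\varphi_g(z)\ge\varphi_g(z-\tilde y_*)+\beta\tilde y_*\ge\tilde x(S)$.

This proves the claim.

The set function $S\mapsto\varphi_g(\tilde y(S))$ is monotone and submodular. By Edmonds' theorem [20], every nonnegative vector satisfying (5) is a convex combination of *greedy* vectors, which are obtained as follows. Choose an ordered subset of the types and lay out consecutive intervals of lengths $\tilde y_j$, starting at $0$. Give each chosen type the integral of $g$ over its interval, and give every other type zero.

Draw a greedy vector with mean $\tilde x$. Let $\nu_j$ be the distribution of a uniform point in the interval of $j$, taken to be $\infty$ if $j$ is not chosen. Then $\int_{[0,\infty)}g\,d\nu_j=\tilde x_j/\tilde y_j$. Since the intervals are disjoint, $\sum_j\tilde y_j\nu_j([0,z])\le z$. ∎

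### E. Proof of Theorem 1

Fix a sensor and omit its index. Its real initial age does not affect the average cost, so assume it equals the shadow's.

Let $n(t)$ be the number of other shadows that update in slot $t$. This process is stationary and independent of our shadow, and its mean and variance are at most $M$. Given all shadows, our updates are truncated independently, with probabilities
$$\gamma(t)=\frac{(n(t)+1-M)^+}{n(t)+1}.$$
Condition now on our shadow alone. By Hölder's inequality, any $j$ specified updates are all truncated with probability at most $\mathbb E[\gamma^j]$. Moreover,
$$\sigma:=\sum_{j\ge1}\mathbb E[\gamma^j]=\frac{\mathbb E(n+1-M)^+}M\le\frac{1+\sqrt M/2}M\le\frac3{2\sqrt M}.$$

Let $\Delta_{(1)},\Delta_{(2)},\dots$ be the shadow's ages at its successive updates. Between updates $i$ and $i+1$, the real age can exceed the shadow's only while the latter is below the cap, hence in at most $\Delta_{(i+1)}$ slots. The excess is at most
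$$\sum_{j=1}^i\Delta_{(i-j+1)}\,\mathbf 1\{\text{updates }i-j+1,\dots,i\text{ are all truncated}\}.$$
Sum over $i$ and use $ab\le(a^2+b^2)/2$. By Lemma 1(d), the time-average excess is at most $\sigma\,\mathbb E[d\Delta^2]\le2\sigma A$.

The excess at the start of a slot is independent of that slot's requests. A truncation in the slot itself adds at most $\Delta$ per request. By Lemma 1(c) and (e), the sensor's cost therefore exceeds $C$ by at most
$$2\sigma wA+\sigma N\,\mathbb E[d\Delta]\le3\sigma(C+N).$$
Sum over the sensors and divide by $NK$. ∎

### F. Proof of Lemma 4

*One round.* Condition throughout this step on $\mathcal F_t$. Let $\zeta_k$ be any centered function of $X_k(t+1)$. We show that
$$\mathbb E\Big(\sum_k\zeta_k\Big)^2\le6Z\sum_k\mathbb E\zeta_k^2.\tag{6}$$

Let $\zeta_k'$ be the conditional mean of $\zeta_k$ given shadow $k$'s own draws, other than its rank and success coin. Put $\zeta_k''=\zeta_k-\zeta_k'$. The $\zeta_k'$ are independent and centered, and $\mathbb E\zeta_k^2=\mathbb E(\zeta_k')^2+\mathbb E(\zeta_k'')^2$. Also, $\zeta_k''=0$ unless $k$ bids. If $n$ is the number of bids, Cauchy–Schwarz gives
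$$\Big(\sum_k\zeta_k''\Big)^2\le n\sum_k(\zeta_k'')^2 .$$

Suppose $k$ bids. Condition on all its draws and on whether it wins, which determines $\zeta''_k$. Let its rank be finite.

- If it wins, fewer than $M$ bids are ahead of it.
- If it loses, reveal the other shadows in order until $M$ bids ahead of it have been found. The remaining shadows are unconditioned, so by (3) the expected number ahead is at most $M+Z$.
- Given the set of bids ahead, each other shadow $l$ bids with probability at most $\theta_l$.

Thus the conditional mean of $n$ is at most $1+M+2Z\le3Z$. If the rank is infinite, it is at most $1+Z$. Inequality (6) now follows from $(a+b)^2\le2a^2+2b^2$.

*All rounds.* Define the load
$$Y_t(z)=\sum_k\Pr\{k\text{ bids with rank at most }z\mid\mathcal F_t\}=\sum_kf_k(X_k(t)),$$
where $0\le f_k\le\theta_k$. By stationarity and Lemma 3, $\mathbb EY_t(z)\le z$.

By Lemma 2, for $i\le t$ the martingale $\mathbb E[f_k(X_k(t))\mid\mathcal F_i]$ is a function of $X_k(i)$ alone. Apply (6) to the increments of these martingales at each step. Since the initial states are independent and martingale increments are orthogonal,
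$$\operatorname{Var}Y_t(z)\le6Z\sum_k\operatorname{Var}f_k(X_k(t))\le6\theta Z^2.\tag{7}$$

*All ranks.* The function $Y_t$ is continuous, nondecreasing and at most $Z$. Let $\Lambda_t=\max_{z\ge0}(Y_t(z)-z)$, attained at $z_0$. On $[z_0,z_0+\Lambda_t]\subseteq[0,Z]$ we have $Y_t(z)-z\ge\Lambda_t-(z-z_0)$. Therefore
$$\frac{\Lambda_t^3}3\le\int_0^Z\big((Y_t(z)-z)^+\big)^2dz .$$
By (7), $\mathbb E\Lambda_t^3\le18\theta Z^3$, and so $\mathbb E\Lambda_t\le6H^{-14}$.

By Poisson domination, a bid of finite rank $z$ wins with probability at least
$$G\Big(\frac{Y_t(z)}{1-\theta}\Big)\ge G(z+\Lambda_t+2\theta Z)\ge g(z)-\frac1K-\Lambda_t-2\theta Z .$$
Integrate against $\nu_j$ and use Lemma 3. The result follows with $\eta_t=\Lambda_t+2\theta Z+\theta+1/K$. ∎

### G. Proof of Theorem 2

The lower bound is Proposition 1. If $M>H^2$ or $H<3$, the upper bound follows from Theorem 1. Assume therefore that $H\ge3$ and $M\le H^2$. In this proof, $O(\cdot)$ hides only absolute constants.

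In Steps 1–3, fix a light sensor $k$ and omit its index, except in $q_k$ and $\theta_k$. Write $\hat n=\min\{n,\Delta^{\max}\}$, and let $\langle\cdot\rangle$ denote the long-run average expectation per round. These averages exist because the whole system, including its periodic clock, is a finite Markov chain. Initial transients do not affect them. By the definition of $\tau$ and Lemma 1(b),
$$u\le1/\tau\le H^{-64},\qquad\hat\tau\le2A.\tag{8}$$

**Step 1: Waiting and resting.** Let $\tilde\Delta(t)$ be the capped number of rounds since the last completion. This would be the age, counted in rounds, if nothing were missed.

A *cycle* consists of the rounds after one completion, up to and including the next. Suppose it has $I$ running rounds and $J$ others, and put $\Psi(n)=\sum_{i=1}^n\hat i$. Over the cycle, $\tilde\Delta$ sums to $\Psi(I+J)$, and the nominal ages in the running rounds sum to $\Psi(I)$. Direct summation gives
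$$\hat n^2\le2\Psi(n),\qquad\Psi(n)\le\min\{n^2,n\Delta^{\max}\},\qquad\Psi(I+J)\le\Psi(I)+\Psi(J)+\hat I\hat J.\tag{9}$$

Let $[\cdot]$ denote the long-run expected sum over cycles, per round. Cycles occur at rate at most $1/\tau$, and protected completions at rate at most $1/L$. An ordinary rest has length $O(\tau/H^2)$. A wait is geometric with mean $1/(\theta_k\beta)=\tau/H^2$. A protected rest has length $D<4H\tau$. Hence
$$[J]=O(H^{-2}),\qquad[J^2]=O(\tau H^{-2}).$$
By (8) and (9), $[\Psi(J)]=O(A/H^2)$. Also $[\Psi(I)]\le A$ by Lemma 2. Cauchy–Schwarz now gives
$$\langle\tilde\Delta-\mathbf 1_{\rm run}\Delta\rangle\le[\Psi(J)]+2\sqrt{[\Psi(I)]\,[\Psi(J)]}=O(A/H).\tag{10}$$
Paths with finitely many completions contribute nothing here, since eventually the shadow always runs and both ages equal the cap. From (9) and (10),
$$\langle\tilde\Delta\rangle=O(A),\qquad\langle\mathbf 1_{\rm completion}\tilde\Delta^2\rangle\le2\langle\tilde\Delta\rangle=O(A).\tag{11}$$

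In running rounds we have $\Delta\le\tilde\Delta$. Checking the three modes shows that
$$\tilde\Delta(t+1)\le\mathbf 1_{\rm run}\Delta'+2\big(\tilde\Delta(t)-\mathbf 1_{\rm run}\Delta\big)+\mathbf 1_{\rm defer}\Delta ,$$
where $\Delta'$ is the nominal age after the decision. Multiply by $r$, which is independent of the middle term.

For an urgent sensor, $r\mathbf 1_{\rm defer}=0$. For any other light sensor, $u\le\theta_k/H^4<w/H^4$. In that case use $r\le1+wH+r(r-1)/(wH)$ and $\mathbb E[r(r-1)]\le w^2$. With Lemma 1(c) and (8), they give
$$\langle r\mathbf 1_{\rm defer}\Delta\rangle\le\mathbb E_x[rd\Delta]\le2uA(1+wH)+\frac{wA}H=O(wA/H).$$
In both cases,
$$\langle r\tilde\Delta(t+1)\rangle\le C+O(wA/H).\tag{12}$$

**Step 2: Missed completions.** Let $\Delta^\circ(t)$ be the capped number of rounds since the last real transmission. A transmission in a reserved slot is dated by the preceding round. Put $\epsilon(t)=(\Delta^\circ(t)-\tilde\Delta(t))^+$. By Lemma 4, misses occur at a rate
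$$\mu\le\theta_k\eta=O(H^{-10}/\tau).$$

Consider consecutive completions in rounds $t_0<t_1$. If the first is not missed, then $\epsilon=0$ on $(t_0,t_1]$. If it is missed, there are two cases. Both use the fact that every protected completion is transmitted before its rest ends.

- *It is unprotected.* A protected completion occurred fewer than $L$ rounds before $t_0$, so $\epsilon\le\hat L$ on $(t_0,t_1]$. Since $\epsilon$ vanishes once $\tilde\Delta$ reaches the cap, it is positive in at most $\tilde\Delta(t_1)$ rounds.
- *It is protected.* Its reserved transmission makes $\epsilon$ positive in at most $\hat D\le\hat L$ rounds. The preceding completion was protected or came fewer than $L$ rounds after a protected one. Hence $\epsilon\le\tilde\Delta(t_0)+\hat L$. As before, $\epsilon$ is positive in at most $\tilde\Delta(t_1)$ rounds.

In either case, $\epsilon$ sums over the cycle to at most $\hat L\,(\tilde\Delta(t_0)+\tilde\Delta(t_1))$. By (8), $\hat L\le2H^4\hat\tau\le2H^4\sqrt{2\tau A}$. Cauchy–Schwarz and (11) then give
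$$\langle\epsilon\rangle=O\big(\hat L\sqrt{\mu A}\big)=O(A/H).\tag{13}$$
In particular, $\langle\Delta^\circ\rangle=O(A)$.

Counted in rounds, the age delivered in round $t$ is at most
$$\tilde\Delta(t+1)+\epsilon(t)+\mathbf 1_{\rm miss}\tilde\Delta(t).$$
Since $r$ is independent of $\epsilon(t)$, the first two terms are controlled by (12) and (13). For the third, we distinguish the two modes in which a miss can occur.

A miss while waiting is independent of the sensor's current requests. These misses cost at most
$$w\langle\mathbf 1_{\rm completion}\tilde\Delta\rangle\le w\min\{1,u\Delta^{\max}\}\le2uwA .$$

Misses while running occur only for urgent sensors, at a rate of at most $q_k\eta\le w\eta$. For these sensors, $w\le-\ln(1-q_k)\le2\theta$. Using $r\le1+r(r-1)$, Cauchy–Schwarz and (11), their cost is
$$O\big(\sqrt{w\eta A}+w^2A\big)=O\big((1+wA)/H\big).$$

The cost with ages counted in rounds is therefore at most $C+O((1+wA)/H)$.

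**Step 3: Reserved slots.** Any $n$ consecutive rounds are accompanied by at most $\lceil n/H\rceil$ reserved slots. So the real age at the start of round $t$ exceeds $\Delta^\circ(t)$ by at most
$$\Delta^\circ(t)/H+\mathbf 1\{\Delta^\circ(t)<\Delta^{\max}\}.$$
The same bound applies to the delivered age. Transmissions occur at a rate of at most $u$, so the indicator has average at most $\min\{1,u\Delta^{\max}\}\le2uA$. This correction therefore costs $O(wA/H)$.

A request in a reserved slot following round $t$ receives an age of at most $5\Delta^\circ(t)$. For $0\le i<H$ we have $\Delta^\circ(t)\le\Delta^\circ(t-i)+\hat H$, and $\hat H\le\hat\tau\le2A$. Averaging over $i$ shows that these requests cost $O(wA/H)$ per round.

There are more slots than rounds. By Lemma 1(e), a light sensor thus costs at most
$$C_k+O\big((C_k+N)/H\big)\quad\text{per slot}.\tag{14}$$

**Step 4: Heavy sensors.** There are at most $MH^{64}\le H^{66}$ heavy sensors. Each is commanded once every $T_k=(H+1)P_k$ slots, where $H^{64}\le T_k\le8H^{65}$.

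By Lemma 1(a), $\lambda_k>H^{-64}$. Each period therefore contains an energy arrival with probability at least $1-1/e$, independently across periods. Such an arrival ensures that the next command is executed. The mean age is thus $O(H^{65})$, and the heavy sensors together cost $O(NH^{131})=O(NK/H)$.

Add this to the sum of (14) over the light sensors and divide by $NK$. Since $H\ge K^{1/132}/2$, the stated bound follows.

**Running time.** Problem (P3) is a linear program of polynomial size. Each shadow has polynomially many states because $\tau_k\le K^2$, so the distribution in Lemma 2 can be found by linear programming. The decomposition in Lemma 3 into polynomially many greedy vectors is computable in polynomial time [21]. The probability of winning at rank $z$ is a piecewise polynomial in $z$ of degree less than $K$. It is computed by convolution, and $W$ is its integral against $\nu_j$. ∎

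### H. Proof of Theorem 3

Take $g=G$. In this proof, constants may depend on $M$ and $\rho$. Put
$$p=\rho/K,\qquad\psi(z)=z-\varphi(z),\qquad\chi_\xi(v)=\min\{\varphi(\rho v),\xi\},$$
and let $h_\xi(v)$ be the integrand in (4). Its denominator is at least $M-\varphi(\rho)>0$, so $h_\xi(v)$ is Lipschitz in $(\xi,v)$. It is positive for $v>0$. Hence the minimum in (4) is attained and positive. By Theorem 2, to prove (4) it suffices to show that $\bar C_{\rm col}\to V(M,\rho)$.

For a feasible $x$, define
$$F_j=\frac1K\sum_k\Pr\nolimits_{x_k}\{\Delta\ge j\},\qquad U_j=\sum_k\Pr\nolimits_{x_k}\{\Delta\ge j,\ r=d=1\}.$$
Expanding $\Delta'$ as a sum of indicators gives
$$\bar C(x)=p+\frac1K\sum_{j<\Delta^{\max}}(\rho F_j-U_j),\tag{15}$$
and all terms are nonnegative.

*Lower bound.* Let $x$ be optimal and set $\xi=\min\{U_1,\varphi(\rho)\}$. By (2), $U_j\le\chi_\xi(F_j)+O(1/K)$.

By balance, for $j<\Delta^{\max}$ the quantity $K(F_j-F_{j+1})$ is the total update rate at ages at least $j$. It is at most $M$, and at most $U_j+M-\xi$. Consequently,
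$$\frac{\rho F_j-U_j}K\ge(F_j-F_{j+1})\frac{\rho F_j-U_j}{U_j+M-\xi}\ge(F_j-F_{j+1})\big(h_\xi(F_j)-O(1/K)\big).$$
Summing gives $\bar C(x)\ge\int_{F_{\Delta^{\max}}}^1h_\xi-O(1/K)$.

Round robin shows that $\bar C(x)=O(1)$. Each of the $K^2-1$ summands in (15) is at least $\psi(\rho F_{\Delta^{\max}})-O(1/K)$. Since $\psi$ is strictly increasing from $\psi(0)=0$, we get $F_{\Delta^{\max}}\to0$. Thus $\liminf\bar C_{\rm col}\ge V(M,\rho)$.

*Upper bound.* Fix $\xi\in[0,\varphi(\rho)]$, and define
$$v_1=1,\qquad f_j=M-\xi+\chi_\xi(v_j),\qquad v_{j+1}=v_j-f_j/K .$$
Let $J=O(K)$ be the last index with $v_J>0$. Each sensor uses the following rule.

- At an age $j<J$, it updates only on request, with probability $(f_j-f_{j+1})/(pf_j)$. This lies in $[0,1]$ because $\chi_\xi$ is nondecreasing and $\rho$-Lipschitz.
- At ages $j\ge J$, it updates exactly when it is not requested.

For large $K$, the stationary distribution satisfies $K\Pr\{\Delta=j\}=af_j$ for $j\le J$ and some constant $a$. We have $a\le1$ because $\sum_{j\le J}f_j\ge K$. The total update rate is $af_1\le M$.

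To check (2), note that for $j<J$ the total request rate at age $j$ is $a\rho(v_j-v_{j+1})$. The corresponding update rate is
$$a(f_j-f_{j+1})\le a\int_{\rho v_{j+1}}^{\rho v_j}G .$$
The left side of (2) is therefore at most $\int\omega G$ for some function $0\le\omega\le1$ with $\int\omega\le\sum_Sy_k(s)$. Since $G$ is decreasing, (2) holds.

For $j\le J$ we have $F_j=av_j+O(1/K)$ and $U_j=a\chi_\xi(v_j)+O(1/K)$. Beyond $J$, the $F_j$ decrease geometrically with ratio $p$. So (15) is at most
$$\sum_{j\le J}(v_j-v_{j+1})\,h_\xi(v_j)+O(1/K)\ \longrightarrow\ \int_0^1h_\xi .$$
This proves (4).

*Relax-then-truncate.* Every request costs at least $1$. If $\rho\le M$, updating on every request is feasible for (P2), so $\bar C_{\rm R}=p$. If $\rho=M$, these updates exhaust the budget, and they leave every age with positive probability. The optimal relaxed policy therefore commands exactly the requested sensors.

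After truncation, each sensor is updated independently in each slot with probability $p(1-\delta_K)$, where
$$\delta_K=\frac{\mathbb E(\mathrm{Bin}(K,p)-M)^+}M\ \longrightarrow\ \frac{\psi(M)}M=\delta .$$
Hence
$$\bar C_{\rm RT}=\frac{p\,\delta_K}{p(1-\delta_K)}+O(p)\ \longrightarrow\ \frac\delta{1-\delta}.$$

Now take $\xi=\varphi(M)$ in (4). The denominator is $\psi(M)+\varphi(Mv)\ge Mv$, so
$$V(M,M)\le\frac1M\int_0^M\frac{\psi(z)}z\,dz .$$
Convexity of $\psi$ gives $V(M,M)\le\delta$.

For the second bound, let $n\sim\mathrm{Poi}(z)$ and $Q(n)=\tfrac12(n-M)^+\big((n-M)^++1\big)$. Then
$$\frac{\psi(z)}z=\mathbb E\,\frac{(n+1-M)^+}{n+1}\le\frac{\mathbb E(n+1-M)^+}M=\frac1M\frac d{dz}\mathbb E\,Q(n).$$
Since $\mathbb E\,Q(\mathrm{Poi}(M))\le\operatorname{Var}\mathrm{Poi}(M)=M$, we obtain $V(M,M)\le1/M$. Stirling's bound $\delta\ge1/(e\sqrt M)$ completes the proof. ∎

## References

[1] M. Hatami, M. Leinonen, Z. Chen, N. Pappas, and M. Codreanu, "On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors," arXiv:2201.12277.

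[2] M. Hatami, M. Leinonen, and M. Codreanu, "AoI minimization in status update control with energy harvesting sensors," arXiv:2009.04224.

[3] J. Holm et al., "Freshness on demand: Optimizing age of information for the query process," arXiv:2011.00917.

[4] H. Tang, J. Wang, L. Song, and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," *IEEE J. Sel. Areas Commun.*, 2020.

[5] M. Hatami, M. Leinonen, and M. Codreanu, "On the age-optimality of relax-then-truncate approach under partial battery knowledge in energy harvesting IoT networks," arXiv:2212.05979.

[6] J. Liu and H. Chen, "Optimizing AoI at query in multiuser wireless uplink networks: A Whittle index approach," arXiv:2411.02108.

[7] B. Abolhassani, J. Tadrous, A. Eryilmaz, and S. Yüksel, "Optimal push and pull-based edge caching for dynamic content," arXiv:2401.03613.

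[8] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663.

[9] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[10] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

[11] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

[12] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits," arXiv:2402.05689.

[13] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

[14] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, 1991.

[15] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian, "Bayesian optimal auctions via multi- to single-agent reduction," arXiv:1203.5099.

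[16] Y.-K. Che, "Dynamic market design," arXiv:2601.00155.

[17] Z. Huang and X. Shu, "Online stochastic matching, Poisson arrivals, and the natural linear program," in *Proc. STOC*, 2021.

[18] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. HICSS*, 1989.

[19] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[20] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
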